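# The Cost of a Large Penalty Factor: Sharp Gradient Complexity in Convex Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient methods for a penalized optimal control problem slow down as the penalty factor $s$ grows. This paper determines how much of the slowdown is unavoidable. For linear dynamics, a smooth strongly convex cost and linear state constraints of order $q$, we show that $O(s^{1/(2q+2)})$ gradient evaluations halve the error in the control. The standard accelerated bound is $O(s^{1/2})$. An example shows that no method whose steps lie in the span of its gradients has a smaller exponent. The upper bound follows from a general theorem on convex functions whose curvature is bounded by a fixed operator. We determine their deterministic oracle complexity, up to absolute constants, for every sequence of eigenvalues of that operator. One algorithm attains this complexity without knowing the operator. Only evaluations of the function and its gradient are counted.

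**Key words:** Optimal control, state constraints, penalty function, gradient method, oracle complexity

**AMS classification index:** 49M05, 90C25, 90C60

## 1. Introduction

The penalty function method removes the constraints of an optimal control problem at the price of ill-conditioning. Extending work of Russell [18], Xing [20] proved a convergence theorem for the method and an existence theorem for convex penalized problems with linear dynamics. Xing also solved penalized problems by the gradient method, and named the slowdown for large penalty factors as a disadvantage of the approach. We ask how large this disadvantage has to be.

For a smooth strongly convex cost, the condition number of the penalized problem is $O(s)$. To halve the error, the gradient method needs $O(s)$ steps and Nesterov's method needs $O(s^{1/2})$. The square root cannot be improved for general strongly convex functions (cf. [16, 17]). Complexity estimates for penalty methods are usually built on such general-purpose bounds (cf. [13], and [8] for nonconvex programs). We show that for control problems the right exponent is $1/(2q+2)$, where $q\ge1$ is the order of the state constraints.

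The reason is that the state is smoother than the control, so that the penalty creates few directions of large curvature. For a quadratic function, the conjugate gradient method exploits such a spectrum (cf. [1, 19]). A penalty for inequality constraints, however, is not quadratic, and its curvature changes with the set on which the constraints are violated.

We therefore prove a theorem about arbitrary smooth convex functions. Suppose that the curvature is bounded by an operator with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and that a minimizer lies within distance $R$ of the initial guess. Then the worst-case number of evaluations needed by a deterministic method for accuracy $\varepsilon$ is, up to absolute constants, the least positive integer $M$ with

$$\sum_j\log^+\frac{\lambda_jR^2}{\varepsilon M^2}\le M. \tag{1.1}$$

Formula (1.1) contains the two classical regimes of [16, 17]: $R\sqrt{L/\varepsilon}$ for curvature $L$ in large dimension, and $n\log(1/\varepsilon)$ in a fixed dimension $n$.

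The closest earlier results known to us are the following. Bubeck and Lee [3] obtain the better of a gradient rate and a cutting plane rate with a single method. Gladin, Alkousa and Gasnikov [7] treat a few variables by cutting planes and the others by an accelerated method. Their gradient count is the product of the two costs, whereas (1.1) gives the sum. The improvements on Nesterov's rate for non-quadratic functions in [11, 14] assume a Lipschitz Hessian. Guzmán [9] asked for the complexity when the domain and the smoothness are described by different $\ell_p$ norms. Formula (1.1) answers the corresponding question for two Hilbert norms.

Several of our tools are borrowed. The alternative between a descent and a cut underlies geometric descent [4] and bundle methods. The determinant argument comes from quasi-Newton theory (cf. [5]). Means of log-concave measures and comparison with a Gaussian are used in learning theory (cf. [6, 12]). Our general lower bound combines the nested constructions of [16] with smoothing, as in [10].

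Section 2 proves the two halves of (1.1) and applies the upper bound to the penalty function method. Section 3 gives two examples, the second of which proves that the exponent is sharp.

## 2. Theoretical Results

We study the problem

$$\min J(u)=\int_0^1 f_0(x(t),u(t),t)\,dt \tag{2.1}$$

subject to

$$\dot x=A(t)x+B(t)u,\qquad x(0)=x_I,\qquad u(t)\in U, \tag{2.2}$$

$$x(1)=x_T,\qquad g_i(x,t)=D_i(t)x+d_i(t)\ge0,\quad i=1,\dots,m. \tag{2.3}$$

Here $x\in\mathbb R^n$, and $U\subset\mathbb R^r$ is nonempty, closed and convex. The functions $A,B,d_i$ are bounded and measurable, and the $D_i$ are Lipschitz. The function $f_0$ is measurable in $t$ and convex in $(x,u)$. Its gradient in $(x,u)$ is Lipschitz uniformly in $t$, and $f_0$ and this gradient are bounded at $(x,u)=0$.

Write $g_-=\max(-g,0)$. The penalized problem is to minimize

$$P_s(u)=J(u)+\frac s2|x(1)-x_T|^2+\frac s2\sum_{i=1}^m\int_0^1 g_i(x(t),t)_-^2\,dt \tag{2.4}$$

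over $u\in L^2$, subject to (2.2). One integration of the state equation and one of the adjoint equation give $P_s(u)$ and its $L^2$ gradient. We call the computation of a value and a gradient an *evaluation*.

It is convenient to begin in a more general setting. Let $H$ be a real Hilbert space, $\mathcal U\subset H$ a closed convex set, and $u^0\in\mathcal U$. Let $F:H\to\mathbb R$ be convex and differentiable, with

$$F(u+h)\le F(u)+\langle\nabla F(u),h\rangle+\tfrac12\langle Qh,h\rangle\qquad(u,h\in H) \tag{2.5}$$

for a bounded self-adjoint operator $Q\ge0$.

Let $\lambda_j$ be the infimum, over closed subspaces of codimension less than $j$, of the supremum of $\langle Qh,h\rangle$ on the unit ball of the subspace. If $Q$ is a nonnegative multiple of the identity plus a positive compact operator, these are its eigenvalues in decreasing order. For $j>\dim H$ they vanish. Given $R,\varepsilon>0$, put

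$$\Lambda(\theta)=\sum_j\log^+(\lambda_j/\theta),\qquad M=\min\{k\in\mathbb N,\ k\ge1:\ \Lambda(\varepsilon k^2/R^2)\le k\}, \tag{2.6}$$

where $\log^+=\max(0,\log)$. The inequality in (2.6) holds for every $k\ge M$.

When $\mathcal U=H$, we call an algorithm a *gradient method* if each point that it evaluates or outputs lies in $u^0$ plus the span of the gradients already found. This class includes steepest descent, momentum methods, conjugate gradient methods, and BFGS started from a multiple of the identity.

We use two known facts.

**(A)** For a log-concave probability density in finite dimension, every closed half-space containing the mean has probability at least $1/e$ (cf. [15, Lemma 5.12]).

**(B)** If $w=\nabla F(u+h)-\nabla F(u)$, then $\langle w,z\rangle^2\le\langle w,h\rangle\langle Qz,z\rangle$ for all $z$. This follows from cocoercivity of the gradient (cf. [17, Theorem 2.1.5]). Apply it on $u+\operatorname{span}(h,z)$ with the inner product of $Q+\delta I$, and let $\delta\to0$.

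**Theorem 2.1:** *There is a deterministic algorithm, depending only on $\mathcal U,u^0,R,\varepsilon$, with the following property. For every convex $F$ and every $Q$ satisfying (2.5), after at most $20000M$ evaluations its current output $y\in\mathcal U$ satisfies*

$$F(y)\le\min\{F(z):z\in\mathcal U,\ \|z-u^0\|\le R\}+\varepsilon. \tag{2.7}$$

*If $\mathcal U=H$, the algorithm is a gradient method.*

**Proof:** We first describe a *run* with an integer parameter $k\ge1$. Put

$$\beta=\frac{4\varepsilon k^2}{R^2},\qquad \sigma^2=\frac{R^2}{64k},\qquad \eta=\varepsilon k,\qquad \ell(t)=\max(0,1+2t).$$

The run keeps a point $y\in\mathcal U$, a number $\tau$, an operator $S$, and a list of pairs $(a_i,c_i)\in H\times H$. Initially $y=u^0$, $\tau=1$, $S=\beta I$, and the list is empty.

At each step, let $c$ be the mean of the probability density on $u^0+\operatorname{span}\{a_i\}$ proportional to

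$$\exp\Big(-\frac{\|z-u^0\|^2}{2\sigma^2}-\sum_i\ell(\langle a_i,z-c_i\rangle)\Big). \tag{2.8}$$

If the span is zero, $c=u^0$. Compute

$$u=(1-\tau)y+\tau c,\qquad u^+=\arg\min_{z\in\mathcal U}\Big[\langle\nabla F(u),z-u\rangle+\tfrac12\langle S(z-u),z-u\rangle\Big],$$

$$h=u^+-u,\qquad w=\nabla F(u^+)-\nabla F(u),\qquad \gamma=\langle Sh,h\rangle^{1/2}.$$

Then take exactly one of the following actions.

1. *Update.* If $\langle w,h\rangle>\gamma^2/2$, replace $S$ by $S+v\otimes v$, where $v=w/\langle w,h\rangle^{1/2}$ and $(v\otimes v)z=\langle v,z\rangle v$.
2. *Descent.* Otherwise, if $F(u^+)\le F(y)-\tau^2\eta$, replace $y$ by $u^+$ and $\tau$ by $\min(1,2\tau)$.
3. *Cut.* Otherwise, add $(a,c)$ to the list, where $a=-\tau Sh/(\gamma^2+\tau^2\eta)$, and then replace $\tau$ by $\tau/2$.

A run consists of $2400k$ steps, each using two evaluations. The algorithm performs runs with $k=1,2,4,\dots$, and its output is the best $y$ found so far. The first run with $k\ge M$ ends within $20000M$ evaluations.

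If $\mathcal U=H$, then $Sh=-\nabla F(u)$. Each $a$ is then a multiple of a gradient, and each $v$ is a multiple of a difference of gradients. Hence the algorithm is a gradient method.

Let $u^*$ attain the minimum in (2.7); it exists by weak compactness. Put $\Delta=F(y)-F(u^*)$. Suppose that a run with $k\ge M$ ends with $\Delta>\varepsilon$. Since $F(y)$ never increases, $\Delta>\varepsilon$ throughout the run. We shall count the steps of each kind and obtain a contradiction.

Fix a finite-dimensional subspace $E$ containing $u^*-u^0$ and all the vectors $a$ and $v$ of the run. Each $S$ leaves $E$ invariant. All determinants and traces below are taken on $E$.

*The number of updates.* At an update, $\langle v,h\rangle^2>\langle Sh,h\rangle/2$. The Cauchy–Schwarz inequality gives $\langle S^{-1}v,v\rangle>1/2$, so $\det S$ is multiplied by more than $3/2$.

Let $\theta=\beta/4$. Compress $Q$ to $E$, raise every eigenvalue smaller than $\theta$ to $\theta$, and call the result $T$. By the min-max principle,

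$$\log\det(T/\theta)\le\Lambda(\theta)\le k.$$

By (B), $v\otimes v\le T$ on $E$, so $\langle T^{-1}v,v\rangle\le1$ for each update vector. After $N_1$ updates we have $S\le4T+\sum v\otimes v$. Since $\log\det(I+X)\le\operatorname{tr}X$ for $X\ge0$,

$$N_1\log\tfrac32\le\log\det(S/\beta)\le\log\det(T/\theta)+\tfrac14\sum\langle T^{-1}v,v\rangle\le k+\tfrac14N_1.$$

Consequently, if $\bar S$ is the last operator of the run,

$$N_1\le7k,\qquad\log\det(\bar S/\beta)\le3k. \tag{2.9}$$

*The position of a cut.* At a step that is not an update, convexity gives

$$F(u^+)-F(u)-\langle\nabla F(u),h\rangle\le\langle w,h\rangle\le\gamma^2/2.$$

For $z\in\mathcal U$, the definition of $u^+$ gives $\langle\nabla F(u)+Sh,z-u^+\rangle\ge0$. Together with $F(z)\ge F(u)+\langle\nabla F(u),z-u\rangle$, these yield the usual proximal inequality (cf. [2]):

$$F(z)\ge F(u^+)-\langle Sh,z-u\rangle+\gamma^2/2.$$

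Take $z=(1-\tau)y+\tau u^*$. Then $z-u=\tau(u^*-c)$ and $F(z)\le F(y)-\tau\Delta$. At a cut we also have $F(u^+)>F(y)-\tau^2\eta$. Therefore

$$\langle a,c-u^*\rangle\ge\frac{\tau\Delta+\gamma^2/2-\tau^2\eta}{\gamma^2+\tau^2\eta}. \tag{2.10}$$

Call the cut *good* if $\Delta\ge\frac32\tau\eta$, and *bad* otherwise. The right side of (2.10) is at least $1/2$ for a good cut and at least $-1$ for a bad one. Thus $\ell(\langle a,u^*-c\rangle)$ is zero for a good cut and at most $3$ for a bad one. Moreover, since $S\le\bar S$, every cut satisfies

$$\langle\bar S^{-1}a,a\rangle\le\frac{\tau^2\gamma^2}{(\gamma^2+\tau^2\eta)^2}\le\frac1{4\eta}. \tag{2.11}$$

*The number of bad cuts.* Fix a level $\tau\in\{1,\frac12,\frac14,\dots\}$. Between two cuts at level $\tau$ there is a descent at level $\tau/2$, which lowers $\Delta$ by at least $\tau^2\eta/4$. From the first bad cut at level $\tau$ onward, $0<\Delta<\frac32\tau\eta$. So there are at most $1+6/\tau\le7/\tau$ bad cuts at this level.

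A bad cut requires $\varepsilon<\frac32\tau\eta$, that is, $1/\tau<3k/2$. Summing over the levels, we find at most $21k$ bad cuts.

*The number of all cuts.* Let $\pi$ be the Gaussian measure on $u^0+E$ with mean $u^0$ and covariance $\sigma^2I$, and put

$$Z_j=\int\exp\Big(-\sum_{i\le j}\ell(\langle a_i,z-c_i\rangle)\Big)d\pi(z).$$

After normalization, the measure defining $Z_{j-1}$ is log-concave. Its mean is $c_j$, because it is the product of (2.8) and a centered Gaussian in the remaining directions. By (A), it gives mass at least $1/e$ to the set $\langle a_j,z-c_j\rangle\ge0$, on which the new term $\ell$ is at least $1$. Hence

$$Z_j/Z_{j-1}\le1-e^{-1}(1-e^{-1})<e^{-1/4}.$$

If the run has $N_3$ cuts, it follows that $-\log Z_{N_3}\ge N_3/4$.

For an estimate in the other direction, let $\nu$ be the Gaussian measure on $u^0+E$ with mean $u^*$ and covariance $\sigma^2\beta\bar S^{-1}$. By (2.9) and $\bar S\ge\beta I$,

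$$\int\log\frac{d\nu}{d\pi}\,d\nu=\frac{\|u^*-u^0\|^2}{2\sigma^2}+\frac12\operatorname{tr}(\beta\bar S^{-1}-I)+\frac12\log\det(\bar S/\beta)\le32k+\frac32k.$$

By (2.11), the variance of $\langle a_i,z\rangle$ under $\nu$ is at most $\sigma^2\beta/(4\eta)=1/64$. We have $\ell(t+\xi)\le\ell(t)+\xi+|\xi|$, and $\xi=\langle a_i,z-u^*\rangle$ has mean zero. Therefore

$$\int\ell(\langle a_i,z-c_i\rangle)\,d\nu\le\ell(\langle a_i,u^*-c_i\rangle)+\tfrac18.$$

Write $Z_{N_3}$ as an integral with respect to $\nu$ and apply Jensen's inequality. This gives

$$\frac{N_3}4\le-\log Z_{N_3}\le\frac{67}2k+3\cdot21k+\frac{N_3}8.$$

Thus $N_3\le772k$.

*The number of descents.* A descent at a level $\tau<1$ doubles $\tau$, so there are at most $N_3$ of these. After a descent at level $1$, the next step has the same $u=c$ and the same $S$. It therefore has $u^+=y$ and is a cut. Hence there are at most $2N_3+1$ descents in all.

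The run thus has at most $7k+3\cdot772k+1<2400k$ steps. This contradiction proves the theorem. ∎

The algorithm never uses $Q$. The next theorem shows that knowledge of $Q$ would not help.

**Theorem 2.2:** *Let $\mathcal U=H$, and suppose that $Qe_j=\lambda_je_j$ for an orthonormal system $\{e_j\}$, $j\le\dim H$. Consider a deterministic algorithm, which may depend on $Q$ and need not be a gradient method. Suppose that it finds an $\varepsilon$-minimizer within $N$ evaluations for every convex $F$ that satisfies (2.5) and has a minimizer within distance $R$ of $u^0$. Then $N\ge M/120-1$.*

**Proof:** We may assume that $k=\lfloor(M-1)/20\rfloor\ge1$. Define $w(u)\in\mathbb R^k$ by $w_j(u)=\sqrt{\lambda_j}\langle u-u^0,e_j\rangle$, with $w_j=0$ if $\lambda_j=0$. We shall construct a finite convex function $f$ on $\mathbb R^k$ and take

$$F(u)=\min_{z\in\mathbb R^k}\Big[f(z)+\tfrac12|z-w(u)|^2\Big]. \tag{2.12}$$

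The minimizing $z$ is the proximal point $\operatorname{prox}_f(w)$. We use its standard properties. It is characterized by $w-z\in\partial f(z)$ and is a nonexpansive function of $w$. The minimum is a convex function of $w$ with the 1-Lipschitz gradient $w-z$. In particular, $F$ satisfies (2.5).

Put

$$r_j=R\sqrt{\lambda_j/k},\qquad\alpha_i=16^i\sqrt{32k\varepsilon},\qquad\gamma_i=\frac{\alpha_i}{8k},\qquad I_i=\{j\le k:r_j\ge2\alpha_i\},$$

$$b_0=0,\qquad b_i=b_{i-1}+\tfrac34\gamma_i\alpha_i.$$

Note that $\gamma_0\alpha_0=4\varepsilon$.

We answer the queries of the algorithm in rounds. The index $i$ of the round decreases from the largest value with $I_i\ne\emptyset$ to $0$. Round $i$ answers $|I_i|$ queries and has a center $c^i$. The first center is $0$. We keep a collection of convex functions, and at the start of round $i$ we add to it

$$W_i(z)=b_i+\gamma_i(|z-c^i|_\infty-2\alpha_i).$$

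Consider query number $t=0,\dots,|I_i|-1$ of this round, and let $w$ be its image in $\mathbb R^k$. Let $f_{\rm old}$ be the maximum of the current collection, and put

$$P(z)=b_i+\gamma_i\Big(\max_j|z_j-c^i_j|-\frac{t\alpha_i}{2k}\Big),$$

where $j$ ranges over the indices in $I_i$ not yet used in this round. Let $\hat z=\operatorname{prox}_{\max(f_{\rm old},P)}(w)$. Choose an unused index $j$ and a sign $\epsilon_j=\pm1$ such that

$$p(z)=b_i+\gamma_i\Big(\epsilon_j(z_j-c^i_j)-\frac{t\alpha_i}{2k}\Big)$$

equals $P$ at $\hat z$. Mark $j$ as used, add $p$ to the collection, and answer the query by (2.12) with $f_{\rm new}=\max(f_{\rm old},p)$.

At the end of the round, put $c^{i-1}_j=c^i_j-\epsilon_j\alpha_i$ for $j\in I_i$, and leave the other coordinates unchanged. After round $0$, let $f$ be the maximum of the whole collection and the constant $-4\varepsilon$.

*The answers agree with $f$.* For the query just described, let $\tilde z=\operatorname{prox}_{f_{\rm new}}(w)$. Since $f\ge f_{\rm new}$, it is enough to prove $f(\tilde z)=f_{\rm new}(\tilde z)$.

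The vector $w-\hat z$ is a convex combination of subgradients of those of $f_{\rm old},P$ that attain the maximum at $\hat z$. Replace the subgradient of $P$ by $\nabla p$. This gives an element of $\partial f_{\rm new}(\hat z)$ within $2\gamma_i$ of $w-\hat z$. By nonexpansiveness, $|\tilde z-\hat z|\le2\gamma_i$.

Any function added later in the same round is at most $P-\gamma_i\alpha_i/(2k)=P-4\gamma_i^2$. Since $P$ and $p$ are $\gamma_i$-Lipschitz and agree at $\hat z$, its value at $\tilde z$ is at most $p(\tilde z)$.

Next, put $d=|\tilde z-c^i|_\infty$. From $p$ and $W_i$ we obtain

$$f_{\rm new}(\tilde z)\ge b_i+\gamma_i\max\big(-\tfrac12\alpha_i,\ d-2\alpha_i\big). \tag{2.13}$$

All later centers lie within $2\alpha_i$ of $c^i$ in the maximum norm. So the value at $\tilde z$ of a function from a later round is at most

$$b_i-\tfrac34\gamma_i\alpha_i+\tfrac1{16}\gamma_i(d+2\alpha_i).$$

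This does not exceed the right side of (2.13), as one sees separately for $d\le2\alpha_i$ and $d\ge2\alpha_i$. Finally, the right side of (2.13) is at least $-2\varepsilon$, which exceeds the added constant. Hence all the answers agree with $f$, and $F\ge-2\varepsilon$ at every query.

*The minimum of $F$.* At $c^{i-1}$, each function of round $i$ is at most $b_i-\gamma_i\alpha_i$. The final center $c^{-1}$ lies within $\alpha_i/15$ of $c^{i-1}$ in the maximum norm. For $i\ge1$, the functions of round $i$ are therefore bounded at $c^{-1}$ by

$$b_i-\tfrac{14}{15}\gamma_i\alpha_i\le\big(\tfrac34\cdot\tfrac{256}{255}-\tfrac{14}{15}\big)\gamma_i\alpha_i\le-4\varepsilon.$$

Those of round $0$ are at most $-\gamma_0\alpha_0=-4\varepsilon$ there. So $f$ attains its minimum $-4\varepsilon$ at $c^{-1}$.

Also $|c^{-1}_j|\le\sum_{i:j\in I_i}\alpha_i\le r_j$. Thus $c^{-1}=w(u^*)$ for some $u^*$ with $\|u^*-u^0\|\le R$, and $\min F=F(u^*)=-4\varepsilon$. None of the queries is an $\varepsilon$-minimizer.

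*The number of queries.* Regard the output as one more query. We have shown that

$$N\ge\sum_i|I_i|\ge\frac1{\log256}\sum_{j\le k}\log^+\frac{\lambda_jR^2}{128k^2\varepsilon}.$$

Let $\theta=\varepsilon(M-1)^2/R^2$. Then $128k^2\varepsilon/R^2\le\theta/e$. If $\lambda_k\ge\theta$, each term of the last sum is at least $1$. If $\lambda_k<\theta$, that sum is at least $\Lambda(\theta)$, which exceeds $M-1$ by the minimality of $M$. In both cases $N\ge k/6\ge M/120-1$. ∎

Theorems 2.1 and 2.2 establish (1.1). To compare this with the conjugate gradient method, let $F$ be $\mu$-strongly convex, with its minimizer over $\mathcal U$ within distance $R$ of $u^0$. Take $\varepsilon=\mu R^2/8$. Then (2.7) places $y$ within $R/2$ of the minimizer, and (2.6) gives

$$M\le3+\inf_{k\ge0}\Big[k\log\frac{\lambda_1}\mu+\sqrt{\frac{8\lambda_{k+1}}\mu}\Big].$$

Thus $k$ large eigenvalues can be removed from the condition number at an additive cost, even when $F$ is not quadratic.

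We now return to the control problem. Let $x_h$ solve $\dot x=Ax+Bh$, $x(0)=0$, and put $Kh=(D_ix_h)_{i\le m}$. We say that the state constraints have *order at least $q$* if $K$ maps $L^2$ boundedly into the Sobolev space $W^{q,2}$. Under our assumptions this always holds for $q=1$. For constant coefficients it holds whenever $D_iA^jB=0$ for all $i$ and $0\le j\le q-2$.

**Theorem 2.3:** *Under the assumptions following (2.3), let the state constraints have order at least $q\ge1$. There is a constant $C$, independent of $s,R,\varepsilon$ and $u^0$, for which the following statements hold.*

*(a) The algorithm of Theorem 2.1 attains (2.7) for $F=P_s$ and $\mathcal U=\{u\in L^2:u(t)\in U\text{ a.e.}\}$ within*

$$C\Big[1+\Big(\frac{R^2}\varepsilon\Big)^{1/2}+\Big(\frac{sR^2}\varepsilon\Big)^{1/(2q+2)}\Big]$$

*evaluations.*

*(b) Suppose also that $f_0-\frac\mu2|u|^2$ is convex in $(x,u)$ for some $\mu>0$, and that $s\ge1$. Let $u^s$ solve the penalized problem, and let $\|u^0-u^s\|\le R$. Then, for every integer $l\ge1$, restarting the algorithm gives a control within $2^{-l}R$ of $u^s$ after at most $C\,l\,s^{1/(2q+2)}$ evaluations.*

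**Proof:** The function $g\mapsto\frac12g_-^2$ is convex and has a 1-Lipschitz derivative. Let $L$ be a Lipschitz constant of $\nabla J$ on $L^2$. Then $P_s$ is convex and satisfies (2.5) with

$$\langle Qh,h\rangle=L\|h\|^2+s|x_h(1)|^2+s\|Kh\|^2. \tag{2.14}$$

Divide $[0,1]$ into $p$ equal intervals. Require that $x_h(1)=0$, and that each component of $Kh$ be orthogonal, on each interval, to the polynomials of degree less than $q$. These are at most $n+mqp$ linear conditions. Under them, the polynomial approximation estimate in $W^{q,2}$ gives $\|Kh\|\le C_1p^{-q}\|h\|$. Hence

$$\lambda_j\le L+C_2sj^{-2q}\qquad(j\ge1).$$

Let $\theta\ge2L$ and $\rho=(2C_2s/\theta)^{1/(2q)}$. Then $\lambda_j/\theta\le\max(1,(\rho/j)^{2q})$, and so

$$\Lambda(\theta)\le2q\sum_j\log^+\frac\rho j\le2q\int_0^\rho\log\frac\rho t\,dt=2q\rho.$$

Thus the inequality in (2.6) holds as soon as

$$k^2\ge2LR^2/\varepsilon\qquad\text{and}\qquad k^{2q+2}\ge2C_2(2q)^{2q}sR^2/\varepsilon.$$

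Theorem 2.1 now gives (a).

In case (b), $P_s$ is $\mu$-strongly convex. Take $\varepsilon=\mu R^2/8$. One run, with $k$ a sufficiently large fixed multiple of $s^{1/(2q+2)}$, gives $\|y-u^s\|\le R/2$. Repeat from $y$ with $R/2$ in place of $R$, until $l$ runs have been made. ∎

Part (a) also bounds the work needed for the original problem, with no constraint qualification. Suppose that (2.1)–(2.3) has a solution within distance $R$ of $u^0$, with cost $J^*$, and that $J$ is bounded below on $\mathcal U$. For $\varepsilon\le1$, take $s=\varepsilon^{-2}$.

By (2.7), $P_s(y)\le J^*+\varepsilon$. Hence $J(y)\le J^*+\varepsilon$, and the terminal error and the $L^2$ violation of the state constraints are $O(\varepsilon)$. The number of evaluations is

$$O\big(\varepsilon^{-1/2}+\varepsilon^{-3/(2q+2)}\big).$$

For $q\ge2$, this has the same order as Nesterov's bound for a problem without constraints.

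## 3. Two Examples

The first example shows that a terminal penalty is inexpensive. The second shows that the power of $s$ in Theorem 2.3(b) is necessary for gradient methods.

**Example 3.1:** Suppose that $m=0$, so that only the terminal condition is penalized, as in the first example of [20]. By (2.14), $\lambda_1\le L+Cs$ and $\lambda_j\le L$ for $j>n$. For $\theta\ge\max(L,\varepsilon/R^2)$ we have $\Lambda(\theta)\le n\log(1+CsR^2/\varepsilon)$. Therefore

$$M\le1+R\sqrt{L/\varepsilon}+n\log(1+CsR^2/\varepsilon).$$

The penalty factor enters only through an additive logarithm, even when the cost is not quadratic and the controls are constrained.

**Example 3.2:** Fix $q\ge1$ and consider the scalar system

$$x^{(q)}=u,\qquad x(0)=\dots=x^{(q-1)}(0)=0,$$

with $U=\mathbb R$ and a free terminal state, so that the terminal term is omitted from (2.4). Write $x=Vu$, where $V$ is $q$-fold integration. Let $\sigma_1\ge\sigma_2\ge\cdots>0$ be the singular values of $V$.

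The kernel of $V^*V$ is continuous, and it is positive on $[0,1)^2$. So its eigenfunctions are continuous, and a leading eigenfunction $\phi$ can be chosen positive on $[0,1)$. Put $\psi=V\phi$, and minimize

$$J(u)=\int_0^1\big[\tfrac12u^2+\psi(t)x\big]dt\qquad\text{subject to}\qquad x\ge0,\quad -x\ge0. \tag{3.1}$$

The penalized functional is quadratic. Its Hessian and minimizer are

$$Q=I+sV^*V,\qquad u^s=-\frac{\sigma_1^2}{1+s\sigma_1^2}\,\phi.$$

We prove the following statement.

*There is $c_q>0$ such that, for all sufficiently large $s$ and every $R>0$, some initial guess with $\|u^0-u^s\|=R$ has this property: no gradient method comes within $R/2$ of $u^s$ in $N=\lfloor c_qs^{1/(2q+2)}\rfloor$ evaluations.*

By induction, every point available to a gradient method after $N$ evaluations satisfies

$$u-u^s=p(Q)(u^0-u^s),\qquad\deg p\le N,\quad p(0)=1, \tag{3.2}$$

for some polynomial $p$. We shall find $N+1$ eigenvalues of $Q$ at which such a polynomial cannot be uniformly small.

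Let $V_0$ be periodic $q$-fold integration on functions of mean zero, extended by zero on constants. Its nonzero singular values are $(2\pi\lceil j/2\rceil)^{-q}$. Since $(V-V_0)u$ is always a polynomial of degree at most $q$, the operator $V-V_0$ has rank at most $q+1$. The min-max principle gives $\sigma_j^{-1/q}=\pi j+O(1)$. Hence, for some $C_0$ depending on $q$, every interval of length $C_0$ in $(0,\infty)$ contains one of the numbers $\sigma_j^{-1/q}$.

Let $\Theta\ge2$ be an absolute constant, to be fixed below. For $1\le l\le N$, the condition

$$l\le\frac{\sqrt s\,\sigma_j}\Theta\le l\Big(1+\frac1{4N}\Big)$$

places $\sigma_j^{-1/q}$ in an interval of length at least

$$\frac1{5qN}\Big(\frac{\sqrt s}{\Theta N}\Big)^{1/q}.$$

This length exceeds $C_0$ if $c_q$ is small enough in terms of $q$ and $\Theta$. Since also $\sigma_j\to0$, the operator $Q$ has distinct eigenvalues $h_l=1+\Theta^2y_l^2$, $0\le l\le N$, with

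$$0<y_0\le1/\Theta,\qquad l\le y_l\le l\Big(1+\frac1{4N}\Big)\quad(1\le l\le N).$$

For distinct $i,l\ge1$ we have $y_l+y_i\ge l+i$ and

$$|y_l-y_i|\ge|l-i|-\frac i{4N}\ge|l-i|\exp\Big(-\frac i{2N|l-i|}\Big).$$

With $l$ running over $1,\dots,N$, we also have $\sum_{l\ne i}|l-i|^{-1}\le4\sqrt N$ and

$$\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(N!)^2}{(N-i)!(N+i)!}\le2e^{-i^2/(2N)}.$$

It follows that

$$\prod_{1\le l\le N,\ l\ne i}\frac{y_l^2}{|y_l^2-y_i^2|}\le2\exp\Big(\frac12+\frac{2i}{\sqrt N}-\frac{i^2}{2N}\Big)\le2e^{5/2}. \tag{3.3}$$

Let $L_0,\dots,L_N$ be the Lagrange polynomials for the nodes $h_0,\dots,h_N$. Then

$$|L_i(0)|=\prod_{0\le l\le N,\ l\ne i}\frac{y_l^2+\Theta^{-2}}{|y_l^2-y_i^2|}.$$

For $i\ge1$, the factor with $l=0$ is at most $3/(\Theta i)^2$. By (3.3), the product of the other factors is at most $2e^{5/2}\prod_{l\ge1}(1+l^{-2})$. For $i=0$,

$$|L_0(0)|\le\prod_{l\ge1}\frac{l^2+\Theta^{-2}}{l^2-\Theta^{-2}}=1+O(\Theta^{-2}).$$

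We can therefore fix $\Theta$, independently of $N$ and $s$, so that $\Omega=\sum_i|L_i(0)|<2$.

Let $\phi_i$ be a unit eigenfunction for $h_i$, and choose

$$u^0=u^s+R\sum_{i=0}^N\big(|L_i(0)|/\Omega\big)^{1/2}\phi_i.$$

Then $\|u^0-u^s\|=R$. The polynomial in (3.2) satisfies $\sum_iL_i(0)p(h_i)=1$. By the Cauchy–Schwarz inequality,

$$\|u-u^s\|^2=\frac{R^2}\Omega\sum_i|L_i(0)|\,p(h_i)^2\ge\frac{R^2}{\Omega^2}>\frac{R^2}4.$$

This proves the statement.

A local version holds with the single constraint $x\ge0$ in (3.1). For fixed $s$, there are positive constants with $Vu^s\le-ct^q$ and $|V\phi_i|\le Ct^q$ on $[0,1]$. Given $\Gamma\ge1$, choose $R$ so small that $Vu\le0$ whenever $u\in u^s+\operatorname{span}\{\phi_i\}$ and $\|u-u^s\|\le\Gamma R$. At these points the one-sided and two-sided penalized functionals have the same gradient. So the same lower bound holds for every gradient method whose evaluation points stay within $\Gamma R$ of $u^s$.

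For comparison, apply steepest descent with exact line search to the penalized form of (3.1). Take eigenvalues $h=1+s\sigma_1^2$ and $h'<\min(2,h)$ of $Q$, with unit eigenfunctions $e$ and $e'$. Start with the error $e/h+e'/h'$. Each step multiplies its norm by exactly $(h-h')/(h+h')$. Thus steepest descent needs a number of steps of order $s$ to halve this error.

## 4. Concluding Remarks

The slowdown reported in [20] cannot be removed by any gradient method, but it can be made much smaller than the condition number suggests. For smooth strongly convex problems with linear dynamics and linear state constraints of order $q$, the worst-case cost of halving the error has order $s^{1/(2q+2)}$. This is $s^{1/4}$ for first order constraints and $s^{1/6}$ for second order constraints. Theorems 2.1 and 2.2 do not depend on the control structure, and they apply whenever one operator bounds the curvature of a convex function.

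These results count evaluations only. Each step of the algorithm also requires the mean of a finite-dimensional log-concave density and a projection in the metric $S$. We have not estimated the cost of these operations or optimized the constants, and we make no claim of practical efficiency.

The lower bound of Example 3.2 does not cover methods that use the system matrices directly, such as dynamic programming. Theorem 2.2 does not cover randomized algorithms. Nonconvex problems, including the brachistochrone problem of [20], are not treated. It would be useful to know whether the count (1.1) can be attained with the arithmetic cost of a quasi-Newton method.
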